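# Matching the Best Diagonal Scaling in the Multiple-Sets Split Feasibility Problem, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for projection methods depend on how the unknowns are scaled, and the best scaling depends on the solution. We show that, up to logarithmic factors, this scaling need not be known. For the multiple-sets split feasibility problem over a box in $R^N$, consistent or not, we give a randomized algorithm whose error in the proximity function after $k$ iterations is, with high probability, $O(\nu^2\log^4N/k^2)$. Here $\nu^2/k^2$ is the order of the bound for the accelerated gradient method under the best diagonal scaling, chosen with knowledge of the solution. An iteration uses one orthogonal projection onto each set and polylogarithmically many matrix-vector products. The only other information used about the matrix is its weighted column norms. Deterministic methods that see only the proximity function and its gradient cannot attain this bound. For dose constraints in radiation therapy, $\nu$ is a weighted norm of the optimal dose. For consistent positive semidefinite linear systems, the number of products needed is, up to logarithms, the square root of any given upper bound on the best diagonally scaled condition number.

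## 1 Introduction

This introduction recalls the multiple-sets split feasibility problem, explains why a good scaling of its unknowns cannot be fixed in advance, and describes what is gained by adjusting the scaling during the iterations. One caveat belongs at the start. Our results are complexity theorems with large, unoptimized constants. The proven bound improves on plain column normalization only when $N$ is very large, and we report no experiments.

### 1.1 Split feasibility and the proximity function

Censor, Elfving, Kopf and Bortfeld [5] seek a point $x\in\Omega\subseteq R^N$ that lies in sets $C_1,\dots,C_t$ and whose image under a real $M\times N$ matrix $A$ lies in sets $Q_1,\dots,Q_r$. All sets are nonempty, closed and convex. We allow $Q_i$ to constrain only a subset $S_i$ of the rows, and we write $A_i$ for the corresponding submatrix. The formulation of [5] has $A_i=A$.

Throughout, $\Omega$ is a *box*, that is, a product of closed intervals, possibly unbounded. The whole space and the nonnegative orthant are examples.

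Because the constraints may conflict, one minimizes over $\Omega$ the proximity function

$$p(x)=\frac12\sum_{i=1}^t\alpha_i\|x-P_{C_i}(x)\|^2+\frac12\sum_{i=1}^r\beta_i\|A_ix-P_{Q_i}(A_ix)\|^2, \tag{1}$$

where the weights are positive and $P$ denotes orthogonal projection. Put

$$G:=\Big(\sum_{i=1}^t\alpha_i\Big)I+\sum_{i=1}^r\beta_iA_i^TA_i. \tag{2}$$

A product with $G$ costs one product with $A$ and one with $A^T$. An evaluation of $\nabla p$ costs, in addition, one projection onto each set. The function $p$ is convex, and by Lemma 12 in the Appendix,

$$p(x)\le p(y)+\langle\nabla p(y),x-y\rangle+\tfrac12\langle x-y,G(x-y)\rangle. \tag{3}$$

We assume that the diagonal of $G$ is known. We also assume that it is positive, since $p$ does not depend on $x_j$ when $G_{jj}=0$.

The algorithm of [5], which extends Byrne's CQ-algorithm [3], is gradient projection with a stepsize governed by an upper bound on the spectral radius $\rho(G)$. Its authors proved convergence and expressly left computational cost aside. Standard acceleration [1, 19] gives an error of order $\rho(G)\|x^*-x^0\|^2/k^2$, where $x^*$ is a minimizer.

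### 1.2 Diagonal scaling and its limitation

The last bound depends on the units of each unknown. The usual remedy is a separate stepsize for each unknown, as in component averaging and diagonally relaxed projections [6, 4]. The admissible scalings form the set

$$\mathcal D:=\{\lambda\in R^N\mid \operatorname{diag}(\lambda)\succeq G\},$$

where $\succeq$ is the positive semidefinite order. With stepsizes $1/\lambda_j$, the accelerated method has error at most $2\sum_j\lambda_j(x_j^*-x_j^0)^2/k^2$. The best of these bounds is $2\nu(x^*-x^0)^2/k^2$, where

$$\nu(x)^2:=\inf_{\lambda\in\mathcal D}\sum_{j=1}^N\lambda_jx_j^2. \tag{4}$$

With absolute values taken entrywise, Proposition 13 in the Appendix gives

$$\nu(x)^2\le\min\Big\{\rho(G)\|x\|^2,\ \ \langle|x|,|G||x|\rangle,\ \ \frac\pi2\max_{|z|\le|x|}\langle z,Gz\rangle\Big\}.$$

No single $\lambda$ serves all solutions. If every entry of $G$ equals one, then $\lambda\in\mathcal D$ means $\lambda>0$ and $\sum_j1/\lambda_j\le1$. Every coordinate vector then has $\nu=1$, yet every admissible $\lambda$ has a component of size at least $N$.

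### 1.3 The results and earlier work

Our main result, Theorem 4, says that one randomized algorithm attains the bound $\nu(x-x^0)^2/k^2$, up to a factor $O(\log^4N)$. With high probability this holds for all $x\in\Omega$ and all $k$ at once. The algorithm needs no bound on the solution or on $\rho(G)$, and $A$ may have entries of both signs.

The split structure is essential, because the algorithm probes the matrix separately from the sets. Theorem 10 shows that a deterministic method that sees only $p$ and $\nabla p$ can have error of order $\nu^2$ for about $N^{1/3}$ steps.

To our knowledge the bound is new even for linear systems. Let $\kappa^*$ be the best condition number obtainable by diagonal scaling. Jambulapati et al. [13] compute a near-optimal scaling with $(\kappa^*)^{3/2}$ products, up to logarithms. They also prove that normalizing the diagonal of a positive definite matrix gives condition number at most $(\kappa^*)^2$, and that this is sharp in order. Conjugate gradients then need $O(\kappa^*)$ products per digit of accuracy. Corollary 9 needs $\sqrt{\kappa^*}$, up to logarithms, when $\kappa^*$ is known within a constant factor.

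The other closest results are the following.

- The accelerated adaptive method of Ene, Nguyen and Vladu [11] pays $\sum_j\lambda_j$ times the squared $\ell_\infty$-diameter of the domain. The coordinatewise backtracking of Kunstner et al. [14] loses a factor of order $\sqrt N$.
- Accelerated coordinate methods have scale-invariant bounds. See Fercoq and Richtárik [12] and, for nonnegative least squares, Diakonikolas et al. [9]. They take $N$ sequential steps, and for general sets $N$ rounds of projections, where we take one iteration. Our gain is in the numbers of projections and matrix-vector products. We claim no gain in sequential arithmetic for explicitly given linear systems.
- Diakonikolas and Kornowski [8] obtain accelerated width-independent parallel algorithms for packing and covering linear programs, where the data are nonnegative and the constraints linear.

Several ingredients are borrowed. The outer iteration is accelerated dual averaging, due to Nesterov [19], in Tseng's form [21]. Regularizers with exponent near $1+1/\log N$ are classical [2], and coordinatewise increasing regularizers appear in AdaGrad [10]. The link between diagonal majorants and column selection is developed by Tropp [20]. Our analysis of random column selection by a trace of a matrix power follows the filtering technique of robust statistics [7]. What we add is a rule for changing the scaling that pays for itself within the accelerated estimate, simultaneously for all $\lambda\in\mathcal D$ (Lemma 6).

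## 2 A Self-Scaling Projection Algorithm

### 2.1 The algorithm

Given a starting point $x^0\in\Omega$, pass to the variables $\sqrt{G_{jj}}\,(x_j-x_j^0)$. This preserves boxes, inequality (3) and the quantity (4). The gradient is still computed by orthogonal projections in the original spaces. We may therefore assume that

$$x^0=0\in\Omega,\qquad G_{jj}=1\quad\text{for all } j.$$

Let $P_j$ be the projection onto the $j$-th interval of $\Omega$, and let $G_J$ be the principal submatrix of $G$ on an index set $J$. Fix a failure probability $\zeta\in(0,1)$ and put

$$n:=\max\{2,\lceil\log_2N\rceil\},\qquad\theta:=\frac1{n+1},\qquad\eta:=\frac1{2^{15}(n+1)^3}.$$

For a vector $s\ge0$ of *scales*, define

$$\psi_s(z):=\frac1{1+\theta}\sum_{j=1}^Ns_j^{1-\theta}|z_j|^{1+\theta}.$$

If $s>0$, the minimizer $z$ of $\psi_s-\langle c,\cdot\rangle$ over $\Omega$, and its vector $d$ of *local stepsizes*, are given by

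$$z_j=P_j\big((|c_j|/s_j)^nc_j\big),\qquad d_j:=(|z_j|/s_j)^{1-\theta}. \tag{5}$$

When $z_j\ne0$, the $j$-th partial derivative of $\psi_s$ is $z_j/d_j$. Hence a nonzero number $z_j$ is the $j$-th component of the minimizer if and only if

$$z_j=P_j(d_jc_j),\qquad\text{where } d_j=(|z_j|/s_j)^{1-\theta}. \tag{6}$$

**Algorithm 1**

***Initialization:*** Put $x^0=z^0=c^0=s^0=0$. If $P_\Omega(-\nabla p(0))=0$, then $0$ is a minimizer, and all iterates are set to $0$.

***Iterative step:*** For $k\ge1$, compute

$$y^k=\frac{k-1}{k+1}x^{k-1}+\frac2{k+1}z^{k-1},\qquad c^k=c^{k-1}-\eta k\nabla p(y^k).$$

Obtain $(s^k,z^k)$ from Algorithm 2 with $s=s^{k-1}$, $c=c^k$ and $q=q_k:=\lceil\log_2(nNk/\zeta)\rceil$. Put

$$x^k=\frac{k-1}{k+1}x^{k-1}+\frac2{k+1}z^k.$$

The next routine lets the local stepsizes rise through the levels $2^{-n},\dots,1$. At each level it stops those coordinates whose columns are too strongly correlated for the next level.

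**Algorithm 2 (Update of the scales)**

***Initialization:*** Given $s$, $c$ and $q$, put

$$\varrho:=\frac{\|P_\Omega(c)\|_\infty}{6N},\qquad\bar s_j:=\max\{s_j,\varrho\}.$$

Compute $\bar z$ and $\bar d$ from $\bar s$ and $c$ by (5). Put $(s',z')=(\bar s,\bar z)$ and $J_0=\{1,\dots,N\}$.

***Iterative step:*** For $\ell=0,\dots,n$, put $\delta=\delta_\ell:=2^{\ell-n}$ and

$$U_\ell:=\{j\in J_\ell\mid\bar d_j>2\delta\},\qquad w_j:=P_j(\delta c_j)^2\quad(j\in U_\ell).$$

If $\ell<n$, let $J_{\ell+1}$ be the output of Algorithm 3 for $U_\ell,\delta,w,q$. If $\ell=n$, let $J_{n+1}=\emptyset$. For each $j\in F_\ell:=U_\ell\setminus J_{\ell+1}$, reset

$$z_j'=P_j(\delta c_j),\qquad s_j'=|z_j'|\,\delta^{-1-1/n}. \tag{7}$$

***Output:*** The pair $(s',z')$.

**Algorithm 3 (Column selection)**

***Initialization:*** Given an index set $U$, a number $\delta>0$, positive weights $w_j$ and an integer $q\ge1$, put $J=U$.

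***Iterative step:*** Repeat the following $4q+1$ times, as long as $J\ne\emptyset$. Draw a fresh standard Gaussian vector $\xi\in R^J$ and compute

$$u=G_J^{q-1}\xi,\qquad\sigma_j=(G_Ju)_j^2,\qquad\omega=\langle u,G_Ju\rangle.$$

List $J$ as $j_1,j_2,\dots$ in order of nonincreasing $\sigma_j/w_j$. Find the largest $m$ such that

$$\delta\,(w_{j_1}+\dots+w_{j_m})\,\frac{\sigma_{j_m}}{w_{j_m}}\ge\omega, \tag{8}$$

and delete $j_1,\dots,j_m$ from $J$. Delete nothing if there is no such $m$ or if $\omega=0$.

***Output:*** The remaining set $J$.

### 2.2 Convergence analysis

**Theorem 4** *Let $\Omega$ be a box, let $A$ be any real matrix, and let the sets in (1) be nonempty, closed and convex. With probability at least $1-\zeta$, the iterates $x^k\in\Omega$ of Algorithm 1 satisfy*

$$p(x^k)-p(x)\le2^{21}(n+1)^4\,\frac{\nu(x-x^0)^2}{k^2}\qquad\text{for all } x\in\Omega \text{ and all } k\ge1. \tag{9}$$

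*Iteration $k$ uses one evaluation of $\nabla p$, hence one projection onto each of the sets $C_i$ and $Q_i$, and at most $nq_k(4q_k+1)$ products with $G$.*

For the proof, write $G=B^TB$. The columns $b_j$ of $B$ are unit vectors. For $e\ge0$, put $V(e):=\sum_je_jb_jb_j^T$. The spectral norm of $V(e)$ is $\|B\operatorname{diag}(e)^{1/2}\|^2$. Consequently,

$$\lambda\in\mathcal D\iff\lambda>0\ \text{ and }\ V(1/\lambda)\preceq I, \tag{10}$$

and, for every vector $u$ that vanishes wherever $e$ does,

$$\langle u,Gu\rangle\le\|V(e)\|\sum_{j:\,e_j>0}\frac{u_j^2}{e_j}. \tag{11}$$

Every $\lambda\in\mathcal D$ has $\lambda_j\ge1$, and $(N,\dots,N)\in\mathcal D$ because $\operatorname{tr}G=N$. Finally, since $0\in\Omega$,

$$\frac\delta{\delta'}|P_j(\delta'c_j)|\le|P_j(\delta c_j)|\le|P_j(\delta'c_j)|\qquad\text{for }0<\delta\le\delta'. \tag{12}$$

The first lemma says that every admissible scaling assigns small stepsizes, on weighted average, to the deleted columns. It also says that the remaining columns have small spectral norm.

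**Lemma 5** *Let $J$ be the output of Algorithm 3.*

*(i) For every $\lambda\in\mathcal D$,*

$$\sum_{j\in U\setminus J}\frac{w_j}{\lambda_j}\le\delta\sum_{j\in U\setminus J}w_j.$$

*(ii) Suppose that $H\ge1+\ln\big(\sum_Uw_j/\min_Uw_j\big)$ and $\|G_U\|\le256H/\delta$. Then $\|G_J\|\le128H/\delta$ with probability at least $1-N4^{-q}$.*

**Proof.** Consider one repetition, leading from $J$ to $J'$. Put $v:=\sum_{j\in J}u_jb_j$, so that $\sigma_j=\langle b_j,v\rangle^2$ and $\omega=\|v\|^2$.

(i) Let $W$ be the total weight deleted in this repetition. By (8) and the ordering, each deleted index satisfies $w_j\le\delta W\sigma_j/\omega$. By (10), $\sum_j\sigma_j/\lambda_j\le\omega$. Hence the sum of $w_j/\lambda_j$ over the deleted indices is at most $\delta W$. Add over the repetitions.

(ii) If $\omega>0$, inequality (8) fails at every surviving position. Therefore

$$\sum_{j\in J'}\sigma_j\le\frac\omega\delta\sum_m\frac{w_{j_m}}{w_{j_1}+\dots+w_{j_m}}\le\frac{H\omega}\delta. \tag{13}$$

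For the last step, the first fraction equals one, and each later fraction is at most the logarithm of the ratio of consecutive partial sums. If $\omega=0$, then (13) is trivial.

Put $V=\sum_Jb_jb_j^T$ and $V'=\sum_{J'}b_jb_j^T$. Conditionally on $J$, the vector $v$ is centered Gaussian with covariance $V^{2q-1}$. So $\langle b_j,v\rangle$ has variance $\mu_j:=\langle b_j,V^{2q-1}b_j\rangle$, and

$$\sum_{j\in J}\mu_j=\operatorname{tr}V^{2q},\qquad \mathbb E\,\omega=\operatorname{tr}V^{2q-1},\qquad\Pr(\sigma_j<\mu_j/16)\le\tfrac14.$$

Lemma 14 in the Appendix and (13) give

$$\operatorname{tr}(V')^{2q}\le\operatorname{tr}(V^{2q-1}V')=\sum_{j\in J'}\mu_j\le\sum_{j\in J:\ \sigma_j<\mu_j/16}\mu_j+\frac{16H\omega}\delta.$$

Put $\tau:=64H/\delta$. The matrix $V$ has at most $N$ nonzero eigenvalues, and each such eigenvalue $a$ satisfies $\tau a^{2q-1}\le a^{2q}+\tau^{2q}$. Thus

$$\mathbb E\big[\operatorname{tr}(V')^{2q}\mid J\big]\le\tfrac14\operatorname{tr}V^{2q}+\tfrac\tau4\operatorname{tr}V^{2q-1}\le\tfrac12\operatorname{tr}V^{2q}+\tfrac14N\tau^{2q}.$$

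The initial trace is at most $N(4\tau)^{2q}$. After $4q+1$ repetitions, its expectation is therefore at most $N\tau^{2q}$. Since $\|G_J\|=\|V\|$, Markov's inequality gives $\Pr(\|G_J\|>2\tau)\le N4^{-q}$. ■

Raising a scale increases $\psi_s$ at the unknown solution, which worsens the error estimate. It also increases $\psi_s$ at the current point, which improves the estimate. Part (ii) of the next lemma lets the second effect offset the first.

**Lemma 6** *Suppose that $\bar s>0$ in Algorithm 2. Put $F:=\bigcup_\ell F_\ell$ and $d_j':=(|z_j'|/s_j')^{1-\theta}$.*

*(i) We have $s'\ge\bar s\ge s$ and $\varrho\le\|s'\|_\infty/(2N)$, and $z'$ minimizes $\psi_{s'}-\langle c,\cdot\rangle$ over $\Omega$.*

*(ii) For every $\lambda\in\mathcal D$,*

$$\sum_{j\in F}\frac{(s_j')^2}{\lambda_j}\le8(n+2)\big(\psi_{s'}(z')-\psi_s(z')\big).$$

*(iii) With probability at least $1-nN4^{-q}$, we have $\|V(d')\|\le K:=2^{12}(n+1)^2$.*

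**Proof.** Let $j\in U_\ell$ and $\delta=\delta_\ell$. Then $\bar z_j\ne0$, and $\bar z_j=P_j(\bar d_jc_j)$ by (6). Using (12), $1/(1-\theta)=1+1/n$ and $\bar d_j>\delta\ge2^{-n}$, we obtain

$$|P_j(\delta c_j)|\ge\frac\delta{\bar d_j}|\bar z_j|=\delta\,\bar s_j\,\bar d_j^{\,1/n}\ge2^{-n-1}\bar s_j. \tag{14}$$

In particular, the weights passed to Algorithm 3 are positive.

(i) Let $j\in F_\ell$. Formula (7) gives $d_j'=\delta$. So, by (6), $z_j'$ is the $j$-th component of the minimizer for the new scale. The first inequality in (14) gives

$$\Big(\frac{s_j'}{\bar s_j}\Big)^{1-\theta}=\Big(\frac{|z_j'|}{|\bar z_j|}\Big)^{1-\theta}\frac{\bar d_j}\delta\ge\Big(\frac{\bar d_j}\delta\Big)^\theta\ge2^\theta. \tag{15}$$

The coordinates outside $F$ keep the values $\bar s_j$ and $\bar z_j$. Hence $s'\ge\bar s$, and $z'$ is the minimizer.

The sets $J_\ell\setminus J_{\ell+1}$ partition the indices, and by construction

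$$d_j'\le2\delta_\ell\le2\qquad\text{for } j\in J_\ell\setminus J_{\ell+1}. \tag{16}$$

Suppose that $|P_j(c_j)|>3s_j'$ for some $j$. Then $|c_j|>s_j'$, so (5) and (12) give $|z_j'|>3s_j'$. This implies $d_j'>3^{2/3}>2$, contrary to (16). Thus $6N\varrho\le3\|s'\|_\infty$.

(ii) For $j\in F_\ell$ we have $(s_j')^2\le4w_j/\delta^2$, because $\delta^{-1/n}\le2$. We apply Lemma 5(i) when $\ell<n$, and $\lambda_j\ge1$ when $\ell=n$, to get

$$\sum_{j\in F_\ell}\frac{(s_j')^2}{\lambda_j}\le\frac4\delta\sum_{j\in F_\ell}w_j.$$

The $j$-th term of $\psi_{s'}(z')$ equals $w_j/((1+\theta)\delta)$. By (15) and $1-2^{-\theta}\ge\theta/2$, it exceeds the $j$-th term of $\psi_s(z')$ by at least

$$\frac{\theta w_j}{2(1+\theta)\delta}=\frac{w_j}{2(n+2)\delta}.$$

The terms with $j\notin F$ do not decrease. Summing over $\ell$ proves (ii).

(iii) By (12) and (14), the numbers $|P_j(\delta c_j)|$, $j\in U_\ell$, lie between $2^{-n-1}\varrho$ and $6N\varrho$. Since $N\le2^n$, it follows that $\sum w_j/\min w_j\le144\cdot32^n$. So $H=7n$ is admissible in Lemma 5(ii).

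The inequality

$$\|G_{J_\ell}\|\le256H/\delta_\ell$$

holds for $\ell=0$, because $\|G\|\le N\le1/\delta_0$. If it holds for some $\ell<n$, then it also holds with the subset $U_\ell$ in place of $J_\ell$. Lemma 5(ii) then yields it for $\ell+1$, except with conditional probability at most $N4^{-q}$. When it holds at all levels, (16) gives

$$\|V(d')\|\le\sum_{\ell=0}^n2\delta_\ell\|G_{J_\ell}\|\le512H(n+1)\le K.\qquad■$$

**Proof of Theorem 4.** The operation count follows from the description of the algorithms. We may assume that $P_\Omega(-\nabla p(0))\ne0$. Then $\varrho>0$ in the first iteration, so Lemma 6 applies in every iteration.

Let $d^k$ be the vector of local stepsizes for $(s^k,z^k)$, and put $d^0=0$. Since $\sum_knN4^{-q_k}\le\zeta$, with probability at least $1-\zeta$ we have $\|V(d^k)\|\le K$ for all $k$. We work on this event. Define

$$\Delta_k:=\psi_{s^k}(z^k)-\psi_{s^{k-1}}(z^{k-1})-\langle\nabla\psi_{s^{k-1}}(z^{k-1}),z^k-z^{k-1}\rangle.$$

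*Step 1: $\Delta_k$ controls the movement.* Apply (11) with $e=d^{k-1}+d^k$, and then apply Lemma 15 in the Appendix to each coordinate. This gives

$$\langle z^k-z^{k-1},G(z^k-z^{k-1})\rangle\le2K\cdot\frac2\theta\,\Delta_k=\frac{\Delta_k}{2\eta}. \tag{17}$$

*Step 2: the accelerated estimate.* Let $p_k$ be the linearization of $p$ at $y^k$, so that $p_k\le p$. Put

$$\Gamma_k:=\frac{\eta k(k+1)}2,\qquad\Psi_k:=\psi_{s^k}+\sum_{l=1}^k\eta l\,p_l.$$

By Lemma 6(i), $z^k$ minimizes $\Psi_k$ over $\Omega$. This also holds for $k=0$, where $\Psi_0=0$. The optimality condition at $z^{k-1}$ yields

$$\Psi_k(z^k)-\Psi_{k-1}(z^{k-1})\ge\eta k\,p_k(z^k)+\Delta_k.$$

On the other hand, $x^k-y^k=\frac2{k+1}(z^k-z^{k-1})$ and $2\Gamma_k/(k+1)^2\le\eta$. So (3) and (17) give

$$\Gamma_kp(x^k)\le\Gamma_kp_k(x^k)+\tfrac12\Delta_k\le\Gamma_{k-1}p(x^{k-1})+\eta k\,p_k(z^k)+\tfrac12\Delta_k.$$

Combine these two inequalities and sum. Since $\Psi_k(z^k)\le\Psi_k(x)\le\psi_{s^k}(x)+\Gamma_kp(x)$ for $x\in\Omega$, we obtain

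$$\Gamma_k\big(p(x^k)-p(x)\big)\le\psi_{s^k}(x)-\frac12\sum_{l=1}^k\Delta_l. \tag{18}$$

*Step 3: the sum in (18) controls the scales.* Take any $\lambda^\circ\in\mathcal D$ and define $\lambda$ by

$$\frac1{\lambda_j}=\frac12\Big(\frac1{\lambda_j^\circ}+\frac1N\Big).$$

By (10), $\lambda\in\mathcal D$, and $1\le\lambda_j\le2\min\{\lambda_j^\circ,N\}$. Put

$$X^2:=\sum_j\lambda_jx_j^2,\qquad Y^2:=\sum_j\frac{(s_j^k)^2}{\lambda_j}.$$

Each $s_j^k$ received its present value in some iteration $l\le k$, either as the number $\varrho$ of that iteration or through (7). By Lemma 6(i), the coordinates of the first kind contribute to $Y^2$ at most

$$N\Big(\frac{\|s^k\|_\infty}{2N}\Big)^2\le\frac{Y^2}2.$$

By convexity, $\psi_{s^l}(z^l)-\psi_{s^{l-1}}(z^l)\le\Delta_l$. So, by Lemma 6(ii), the coordinates of the second kind contribute at most $8(n+2)\sum_l\Delta_l$. Hence

$$Y^2\le16(n+2)\sum_{l=1}^k\Delta_l. \tag{19}$$

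*Step 4: conclusion.* We have $\psi_{s^k}(x)\le\sum_j(x_j^2+s_j^k|x_j|)\le X^2+XY$. By (18) and (19),

$$\Gamma_k\big(p(x^k)-p(x)\big)\le X^2+XY-\frac{Y^2}{32(n+2)}\le(8n+17)X^2\le22(n+1)\sum_j\lambda_j^\circ x_j^2.$$

Take the infimum over $\lambda^\circ$, and use $\Gamma_k\ge\eta k^2/2$ and $44\cdot2^{15}\le2^{21}$. ■

**Remark 7** *(a) The proof uses only convexity, differentiability and (3). Theorem 4 therefore holds for every function with these properties and every positive semidefinite $G$ with positive diagonal.*

*(b) Randomness serves only to save matrix-vector products. In Algorithm 3 one may take $u$ to be a leading eigenvector of $G_J$ and repeat until nothing is deleted. Then (13) gives $\|G_J\|\le H/\delta$, and (9) holds with certainty, with the same number of projections.*

*(c) Nemirovsky [17] showed that, in sufficiently high dimension, every deterministic method using $k$ products with $A$ and $A^T$ leaves, on some consistent linear system, a squared residual of order at least $\|A\|^2\|x^*\|^2/k^2$. Since $\nu(x^*)\le\|A\|\|x^*\|$ in that case, no such method has a bound in terms of $\nu$ with a better power of $k$.*

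### 2.3 Linear convergence and linear systems

Restarting gives a linear rate when $p$ grows quadratically as measured by $\nu$.

**Theorem 8** *In the setting of Theorem 4 or Remark 7(a), suppose that $p$ attains its minimum $p^*$ over $\Omega$ on the set $\Omega^*$. Let $\kappa\ge1$ be a known number such that*

$$\inf_{x^*\in\Omega^*}\nu(x-x^*)^2\le2\kappa\,(p(x)-p^*)\qquad\text{for all } x\in\Omega \text{ with } p(x)\le p(x^0). \tag{20}$$

*Let $\varepsilon\in(0,1)$ and $m=\lceil\log_2(1/\varepsilon)\rceil$. With probability at least $1-\zeta$, one obtains $x\in\Omega$ with $p(x)-p^*\le\varepsilon^2(p(x^0)-p^*)$ from $O(n^2m\sqrt\kappa)$ gradients and*

$$O\big(n^3m\sqrt\kappa\,\log^2(2N\kappa m/\zeta)\big)$$

*products with $G$.*

**Proof.** Run Algorithm 1 for $\lceil2^{12}(n+1)^2\sqrt\kappa\rceil$ iterations with failure probability $\zeta/m$. By (9) and (20), the error is divided by at least four. Perform $m$ such runs, each starting from the last point of the previous one. ■

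For a positive semidefinite $G$, let $\kappa^*(G)$ be the infimum, over positive diagonal matrices $\Lambda$, of the ratio between the largest and the smallest nonzero eigenvalue of $\Lambda^{-1/2}G\Lambda^{-1/2}$. Write $\|u\|_G^2=\langle u,Gu\rangle$.

**Corollary 9** *Let $G$ be positive semidefinite with known positive diagonal, let $Gx^*=f$, and let $\kappa\ge\kappa^*(G)$ be given. With the probability and the number of products stated in Theorem 8, one obtains $x$ with $\|x-x^*\|_G\le\varepsilon\|x^0-x^*\|_G$.*

**Proof.** Take $\Omega=R^N$ and $p(x)=\frac12\langle x,Gx\rangle-\langle f,x\rangle$. Then $2(p(x)-p^*)=\|x-x^*\|_G^2$.

Given $\Lambda$, multiply it by a constant so that $\Lambda^{-1/2}G\Lambda^{-1/2}$ has largest eigenvalue one. The diagonal of $\Lambda$ then belongs to $\mathcal D$. Let $\mu$ be the smallest nonzero eigenvalue of the scaled matrix, and let $\hat x$ be the solution nearest to $x$ in the $\Lambda$-norm. The vector $\Lambda^{1/2}(x-\hat x)$ is orthogonal to the kernel of the scaled matrix. Hence

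$$\nu(x-\hat x)^2\le\|x-\hat x\|_\Lambda^2\le\mu^{-1}\|x-\hat x\|_G^2.$$

Taking the infimum over $\Lambda$ proves (20). ■

For $G=A^TA$, the corollary solves least-squares problems at the rate of the best column scaling, up to logarithms. For a consistent system $Ax=f$ without zero rows, one may instead solve $AA^Ty=f$ and put $x=A^Ty$. This approximates the minimum-norm solution at the rate of the best row weights, because $\Lambda^{-1/2}AA^T\Lambda^{-1/2}$ and $A^T\Lambda^{-1}A$ have the same nonzero eigenvalues.

### 2.4 Gradients of the proximity function do not suffice

Call a deterministic method a *gradient method* if it chooses each point as a function of the values of $p$ and $\nabla p$ at its earlier points. It may also know the diagonal of $G$ and $\rho(G)$. This class contains the algorithm of [5], its accelerated and self-adaptive [16] versions, and AdaGrad.

**Theorem 10** *Let $m\ge1$, let $N=4m^3$, and let $\Omega$ be $R^N$ or the nonnegative orthant. For every gradient method there are a zero-one matrix $A$, with a single one in each column, and a polyhedron $Q$ with the following property. The function $p(x)=\frac12\|Ax-P_Q(Ax)\|^2$ vanishes at some $x^*\ge0$, while the first $m$ points of the method satisfy*

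$$p(x^k)\ge\frac{\nu(x^*)^2}{24}>0,\qquad k=1,\dots,m.$$

**Proof.** Put $g=2m^2$, so that $mg=N/2$ and $g^2=mN$. Consider a partition of the indices into a set $E_0$ of size $N/2$ and sets $E_1,\dots,E_m$ of size $g$. It will be chosen below.

Let the rows of $A$ be the coordinate vectors indexed by $E_0$, the indicator vectors of $E_1,\dots,E_m$, and one zero row. Then $G=A^TA$ has unit diagonal and $\rho(G)=g$ for every partition.

For $l=1,\dots,m$, define a vector $a^l$ in the image space. Its entry is $1/N-1/g$ on the row of $E_l$, it is $\gamma_l:=(1+l/m)/\sqrt N$ on the zero row, and it is $1/N$ on all other rows. Put

$$Q:=\{h\mid\langle a^l,h\rangle\ge1,\ l=1,\dots,m\}.$$

The residuals and the inner products are

$$r_l(x):=1-\langle a^l,Ax\rangle=1-\frac1N\sum_{j=1}^Nx_j+\frac1g\sum_{j\in E_l}x_j,$$

$$W_{li}:=\langle a^l,a^i\rangle=\frac{N/2+m}{N^2}-\frac2{Ng}+\frac{\mathbf 1_{l=i}}{g^2}+\gamma_l\gamma_i.$$

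The vectors $a^l$ are linearly independent, the matrix $W$ does not depend on the partition, and $W_{ll}\le6/N$. For $l\le k<i$,

$$W_{li}-W_{lk}\ge\frac1{mN}-\frac1{g^2}=0. \tag{21}$$

Suppose that $r_i(x)\le r_k(x)$ for all $i>k$. The projection of $Ax$ onto the intersection of the first $k$ half-spaces has the form $Ax+\sum_{l\le k}\mu_la^l$. The multipliers $\mu_l\ge0$ are determined by $W$ and $r_1(x),\dots,r_k(x)$. By (21), for $i>k$,

$$\sum_{l\le k}\mu_lW_{li}\ge\sum_{l\le k}\mu_lW_{lk}\ge r_k(x)\ge r_i(x).$$

This projection therefore lies in $Q$ and equals $P_Q(Ax)$. Consequently, $p(x)=\frac12\sum_{l,i\le k}\mu_l\mu_iW_{li}$ and $\nabla p(x)=\sum_{l\le k}\mu_l\nabla r_l$ depend on the partition only through $E_1,\dots,E_k$.

We now choose the partition as the method runs. When it produces $x^k$, let $E_k$ consist of the $g$ unused indices at which $x^k$ is largest. However the partition is completed, $r_i(x^k)\le r_k(x^k)$ for $i>k$. So the answer at $x^k$ is already determined, and the construction can continue.

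The mean of $x^k$ over the indices outside $E_1,\dots,E_k$ is at most its mean over $E_k$. Hence its overall mean is at most its mean over some $E_l$ with $l\le k$. For this $l$ we have $r_l(x^k)\ge1$, and so

$$p(x^k)\ge\frac1{2W_{ll}}\ge\frac N{12}.$$

Finally, let $x^*$ equal $2$ on $E_0$ and $0$ elsewhere. All its residuals vanish. The vector $\lambda$ that equals $1$ on $E_0$ and $g$ elsewhere belongs to $\mathcal D$, and it follows that $\nu(x^*)^2=2N$. ■

On these same problems, Theorem 4 gives the error $O(\nu(x^*)^2\log^4N/N^{2/3})$ after $m$ gradient evaluations, starting from $x^0=0$.

## 3 The error bound in intensity-modulated radiation therapy

In the treatment planning model of [5], $x\ge0$ is the vector of radiation intensities and $A=D$ is the nonnegative dose matrix. Each $S_i$ is a set of voxels. An equivalent uniform dose constraint on an organ or a target gives a convex set $Q_i$ of admissible doses on the voxels of that structure.

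Lower and upper bounds on the dose in one voxel give a set $Q_i$ that is an interval. In [5] these bounds are written as hyperslabs in the intensity space. The distance to such a hyperslab equals the violation of the dose bound divided by the norm of the corresponding row of $D$. The two descriptions therefore give the same proximity function after a change of weights.

**Corollary 11** *Let $D\ge0$, let $\Omega$ be the nonnegative orthant, let $x^0=0$, and suppose that all constraints are imposed on the dose, so that $t=0$. With probability at least $1-\zeta$, for every plan $x\ge0$ and every $k\ge1$,*

$$p(x^k)\le p(x)+\frac{2^{21}(n+1)^4}{k^2}\sum_{i=1}^r\beta_i\|D_ix\|^2. \tag{22}$$

*If, moreover, $\sum_i\beta_i|S_i|=1$ and some feasible plan delivers a dose of at most $u_{\max}$ to every voxel, then on the same event*

$$\sqrt{2p(x^k)}\le\frac{2^{11}(n+1)^2\,u_{\max}}k.$$

**Proof.** The matrix $G$ and the vector $x$ are nonnegative. By Proposition 13, $\nu(x)^2=\langle x,Gx\rangle=\sum_i\beta_i\|D_ix\|^2$. Apply Theorem 4. For the feasible plan, $p(x)=0$ and this sum is at most $u_{\max}^2$. ■

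The dose matrix enters the error term of (22) only through the dose delivered by the comparison plan. Its norm, its conditioning and the size of the intensities do not appear, and the number of unknowns enters only through its logarithm. Constraints $C_i$ on the intensities, such as smoothness, add $(\sum_i\alpha_i)\|x\|^2$ to the sum in (22).

For nonnegative least squares, $p(x)=\frac12\|Dx-h\|^2$, a minimizer satisfies $\langle Dx^*-h,Dx^*\rangle=0$. Hence $\|Dx^*\|^2=2(p(0)-p(x^*))$. In this case (22) is a relative error bound of the kind obtained in [9] by sequential coordinate steps, reached here with full matrix-vector products.

## 4 Conclusions

Over a box, the proximity function of a multiple-sets split feasibility problem can be minimized at the accelerated rate of the best diagonal scaling, up to logarithmic factors and with high probability. The scaling need not be known, although it depends on the solution. This is possible because the matrix can be examined apart from the sets. Deterministic methods that use only values and gradients cannot achieve it.

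Our analysis does not cover a general convex hard constraint $\Omega$. It shows that cluster points of the iterates are minimizers, but not that the whole sequence converges. Whether the constants can be reduced enough for clinical use remains open.

## References

[1] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM Journal on Imaging Sciences* **2**, pp. 183–202, (2009).

[2] A. Ben-Tal, T. Margalit and A. Nemirovski, The ordered subsets mirror descent optimization method with applications to tomography, *SIAM Journal on Optimization* **12**, pp. 79–108, (2001).

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems* **18**, pp. 441–453, (2002).

[4] Y. Censor, T. Elfving, G.T. Herman and T. Nikazad, On diagonally relaxed orthogonal projection methods, *SIAM Journal on Scientific Computing* **30**, pp. 473–504, (2008).

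[5] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Problems* **21**, pp. 2071–2084, (2005).

[6] Y. Censor, D. Gordon and R. Gordon, Component averaging: An efficient iterative parallel algorithm for large and sparse unstructured problems, *Parallel Computing* **27**, pp. 777–808, (2001).

[7] I. Diakonikolas, D.M. Kane, D. Kongsgaard, J. Li and K. Tian, Clustering mixture models in almost-linear time via list-decodable mean estimation, in: *Proceedings of the 54th ACM Symposium on Theory of Computing*, 2022.

[8] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805, (2026).

[9] J. Diakonikolas, C. Li, S. Padmanabhan and C. Song, A fast scale-invariant algorithm for non-negative least squares with non-negative data, arXiv:2203.03808, (2022).

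[10] J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, *Journal of Machine Learning Research* **12**, pp. 2121–2159, (2011).

[11] A. Ene, H.L. Nguyen and A. Vladu, Adaptive gradient methods for constrained convex optimization and variational inequalities, in: *Proceedings of the 35th AAAI Conference on Artificial Intelligence*, 2021.

[12] O. Fercoq and P. Richtárik, Accelerated, parallel, and proximal coordinate descent, *SIAM Journal on Optimization* **25**, pp. 1997–2023, (2015).

[13] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian, Structured semidefinite programming for recovering structured preconditioners, in: *Advances in Neural Information Processing Systems* **36**, 2023.

[14] F. Kunstner, V.S. Portella, M. Schmidt and N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, in: *Advances in Neural Information Processing Systems* **36**, 2023.

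[15] D.D. Lee and H.S. Seung, Algorithms for non-negative matrix factorization, in: *Advances in Neural Information Processing Systems* **13**, 2001.

[16] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems* **28**, 085004, (2012).

[17] A.S. Nemirovsky, Information-based complexity of linear operator equations, *Journal of Complexity* **8**, pp. 153–175, (1992).

[18] Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, *Optimization Methods and Software* **9**, pp. 141–160, (1998).

[19] Yu. Nesterov, Smooth minimization of non-smooth functions, *Mathematical Programming* **103**, pp. 127–152, (2005).

[20] J.A. Tropp, Column subset selection, matrix factorization, and eigenvalue optimization, in: *Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms*, 2009, pp. 978–986.

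[21] P. Tseng, Approximation accuracy, gradient methods, and error bound for structured convex optimization, *Mathematical Programming* **125**, pp. 263–295, (2010).

## Appendix

We collect here the auxiliary facts used above.

**Lemma 12** *The function (1) is convex and differentiable, and it satisfies (3).*

**Proof.** For a nonempty closed convex set $\Theta$, the function $\varphi(u)=\frac12\|u-P_\Theta(u)\|^2$ is convex and has the nonexpansive gradient $I-P_\Theta$; see [5, proof of Theorem 2]. Hence

$$\varphi(u)\le\varphi(v)+\langle\nabla\varphi(v),u-v\rangle+\tfrac12\|u-v\|^2.$$

Apply this to each term of (1) and add. ■

**Proposition 13** *Let $G$ be positive semidefinite with positive diagonal, and put $\chi(x):=\max_{|z|\le|x|}\langle z,Gz\rangle$. Then*

$$\chi(x)\le\nu(x)^2\le\min\Big\{\rho(G)\|x\|^2,\ \langle|x|,|G||x|\rangle,\ \frac\pi2\chi(x)\Big\}.$$

*In particular, $\nu(x)^2=\langle x,Gx\rangle$ when $G$ and $x$ have nonnegative entries.*

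**Proof.** If $|z|\le|x|$ and $\lambda\in\mathcal D$, then $\langle z,Gz\rangle\le\sum_j\lambda_jx_j^2$. This is the lower bound. The first upper bound comes from $\lambda_j=\rho(G)$.

For the other two bounds, take a vector $u>|x|$ and note that $\nu(x)\le\nu(u)$. The inequality $2|z_jz_l|\le z_j^2u_l/u_j+z_l^2u_j/u_l$ shows that $\lambda_j=(|G|u)_j/u_j$ defines an element of $\mathcal D$. This is the majorant used in [15]. Thus $\nu(u)^2\le\langle u,|G|u\rangle$.

Nesterov's $\pi/2$ theorem [18], in its dual form, states that every positive semidefinite matrix $Z$ has a diagonal majorant of trace at most $\frac\pi2\max_{\xi\in\{-1,1\}^N}\langle\xi,Z\xi\rangle$. For $Z=\operatorname{diag}(u)G\operatorname{diag}(u)$, it gives $\nu(u)^2\le\frac\pi2\chi(u)$. Now let $u$ decrease to $|x|$. ■

**Lemma 14** *If $0\preceq V'\preceq V$ and $m\ge1$ is an integer, then $\operatorname{tr}(V')^{m+1}\le\operatorname{tr}(V^mV')$.*

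**Proof.** This inequality is standard. Let $v$ be a unit eigenvector of $V'$ with eigenvalue $a$. Jensen's inequality gives $\langle v,V^mv\rangle\ge\langle v,Vv\rangle^m\ge a^m$. Multiply by $a$ and sum over an orthonormal basis of eigenvectors. ■

**Lemma 15** *Let $0<\theta\le1/3$ and $h(z)=|z|^{1+\theta}/(1+\theta)$. Let $s'\ge s\ge0$ with $s'>0$, and let $z,z'$ be real numbers, with $z=0$ if $s=0$. Put $d=(|z|/s)^{1-\theta}$, read as $0$ when $z=0$, and $d'=(|z'|/s')^{1-\theta}$. Then*

$$\Delta:=(s')^{1-\theta}h(z')-s^{1-\theta}\big(h(z)+h'(z)(z'-z)\big)\ge\frac\theta2\,\frac{(z'-z)^2}{d+d'},$$

*where the right-hand side is read as $0$ when $z=z'=0$.*

**Proof.** Put $a=s^{1-\theta}$, $a'=(s')^{1-\theta}$ and $\mu=\max\{|z|,|z'|\}$. We may assume that $\mu>0$. The derivative $h'$ is absolutely continuous on $[-\mu,\mu]$, and $h''\ge\theta\mu^{\theta-1}$ almost everywhere there. Therefore

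$$\Delta\ge a\,\frac\theta2\,\mu^{\theta-1}(z'-z)^2+(a'-a)h(z').$$

If $\mu=|z|$, the first term equals $\frac\theta2(z'-z)^2/d$, which suffices. If $\mu=|z'|$, then $(z'-z)^2\le4\mu^2$, and so

$$h(z')\ge\frac{\mu^{\theta-1}(z'-z)^2}{4(1+\theta)}\ge\frac\theta2\,\mu^{\theta-1}(z'-z)^2.$$

In this case $\Delta\ge a'\,\frac\theta2\,\mu^{\theta-1}(z'-z)^2=\frac\theta2(z'-z)^2/d'$. ■
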